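# A Short Proof of the Estimation Rates for the Latent Graphical Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent graphical block model of Lu, Jin and Cai generates the codes in an electronic health record from dependent latent embedding vectors. Their main theorem states that, with $d$ codes embedded in dimension $p$, co-occurrence counts determine the precision matrix of the code clusters up to an entrywise error of order $\sqrt{\log d/p}$. We give a short, self-contained proof. Jensen's inequality and one variance computation replace the concentration theory for the partition function. One comparison with independent windows replaces the analysis of the hidden Markov process. The proof also needs weaker assumptions: in particular, the corpus size drops from order $p^5d^4\log^4d$ to order $p^3d^2$. Some clauses of the original statement, concerning tuning and support recovery, are false as printed. We prove corrected versions and give counterexamples to the printed ones.

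## 1 Introduction

Co-occurrence counts of clinical codes are a convenient summary of electronic health records (EHR), since they can be shared without releasing patient-level data. Lu, Jin and Cai (2023), hereafter LJC, introduced the latent graphical block model to learn a knowledge graph from such counts. Their procedure clusters the rows of the empirical pointwise mutual information (PMI) matrix and then estimates a sparse precision matrix for the clusters. The hard part of their theory is to show that the empirical PMI matrix is entrywise close to the covariance matrix of the latent embeddings.

The link between PMI and embeddings in this kind of model is due to Arora et al. (2016). They show that the softmax partition function is nearly constant outside an event of superpolynomially small probability, and then compare a spherical integral with a Gaussian one. Mu et al. (2017) relate near constancy of the partition function to the mean and spectrum of the embeddings through low-order approximations. LJC extend the argument of Arora et al. to dependent embeddings by truncation, whitening and log-Sobolev concentration. They control the counts by two minorization couplings, a Hoeffding inequality for Markov chains, and a further layer of conditional Chernoff bounds.

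Later analyses by Xu et al. (2023) and Cai et al. (2024) concern Gaussian latent states and small logits, whereas here the state is normalized and the logits have constant order. Qiu et al. (2020) bound the error of co-occurrence matrices for finite-state chains. We know of no proof of the theorem of LJC other than the original.

Our proof rests on two observations.

1. **The partition function needs no tail bound.** If the $d\times p$ embedding matrix has spectral norm $O(\sqrt d)$, Jensen's inequality bounds the partition function from below everywhere. By Cauchy–Schwarz, only its variance then matters, and the same spectral norm controls that variance. This argument treats the embeddings as fixed, so their dependence plays no role in it.
2. **The counts need only one concentration step.** Widely spaced windows of codes are close in relative entropy to independent stationary windows, for which each count is binomial. This is the classical independent-block method (Yu, 1994), and here the entropy is explicit.

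The remaining steps are deterministic. For clustering and for the CLIME estimator we reproduce the short arguments of Bunea et al. (2020) and Cai et al. (2011), on which LJC also rely. We also prove the bound on the code-level precision matrix, which LJC state without proof.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results and compares them with the printed theorem. The proofs are in Appendices A–C, with all of the probability in Appendix B. Appendix D contains the counterexamples and is not used in the proofs.

## 2 Latent Graphical Block Model

We write $|x|$ for the Euclidean norm. For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the largest absolute entry, the largest absolute column sum and the spectral norm. Throughout,
$$\delta=\sqrt{(\log d)/p}.$$
Where the main text and the appendix of LJC use different conventions for time indices and counts, we follow their appendix.

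### 2.1 The Hidden Markov Model

The embeddings $V_1,\dots,V_d\in\mathbb R^p$ are the rows of a matrix $V$. Starting from any unit vector $z_1$, let
$$z_{t+1}=\sqrt\alpha\,z_t+\sqrt{1-\alpha}\,r_{t+1},\qquad \alpha=1-(\log d)/p^2,\tag{2.1}$$
where the $r_t$ are i.i.d. $N(0,I_p/p)$ and independent of $V$. Given $V$ and the discourse vectors $c_t=z_t/|z_t|$, the codes $w_1,\dots,w_T\in[d]$ are independent, with
$$\mathbb P(w_t=i\mid V,c_t)=\frac{e^{\langle V_i,c_t\rangle}}{\sum_j e^{\langle V_j,c_t\rangle}}.$$

For a fixed window size $q$, define
$$\mathcal C_{ij}=\#\{(t,t'):0<|t-t'|\le q,\ w_t=i,\ w_{t'}=j\},\qquad
\widehat{\mathrm{PMI}}_{ij}=\log\frac{\mathcal C_{ij}\,\mathcal C_{\cdot\cdot}}{\mathcal C_{i\cdot}\,\mathcal C_{j\cdot}},\tag{2.2}$$
where a dot denotes summation.

The chain (2.1) has stationary law $N(0,I_p/p)$. Given $V$, let $\pi_i$ and $\pi^{(u)}_{ij}$ be the stationary probabilities of $\{w_t=i\}$ and $\{w_t=i,w_{t+u}=j\}$. The stationary pair $(z_t,z_{t+u})$ is Gaussian with cross-covariance $\alpha^{u/2}I_p/p$, so $\pi^{(u)}$ is symmetric. The population matrix $\mathrm{PMI}$ is obtained from (2.2) by replacing $\mathcal C$ with its stationary mean $2\sum_{u=1}^q(T-u)\pi^{(u)}$.

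### 2.2 The Block Model for the Embedding Vectors

Let $G=\{G_1,\dots,G_K\}$ be a partition of $[d]$. Write $g_i$ for the cluster of code $i$, and set $A_{ik}=\mathbf 1\{g_i=k\}$. The columns of $V$ are i.i.d. $N(0,\Sigma)$, where
$$\Sigma=AQA^{\top}+\Gamma.\tag{2.3}$$
Here $Q$ is positive definite and $\Gamma$ is diagonal, with $\Gamma_{ii}=0$ on singleton clusters and $\Gamma_{ii}>0$ elsewhere. The distance between codes and the cluster gap are
$$D(i,j)=\max_{l\ne i,j}|\Sigma_{il}-\Sigma_{jl}|,\qquad \epsilon=\min_{g_i\ne g_j}D(i,j).$$

The targets are $G$, the cluster precision matrix $\Theta=Q^{-1}$ (written $\mathbf O$ in LJC), and $\Omega=\Sigma^{-1}$. The model of LJC further specifies that
$$\Omega=\sigma^{-2}(I-B),\qquad B_{ii}=0,\tag{2.4}$$
for a constant $\sigma>0$ and a sparse matrix $B$. We use this specification only when estimating $\Omega$.

## 3 Estimation of the Latent Graph

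We recall the procedure of LJC.

**Step I.** Set $\widehat\Sigma_{ij}=\max\{\widehat{\mathrm{PMI}}_{ij},\eta\}$. As in the proof of LJC, the truncation level satisfies $\eta\le\min_{i,j}\Sigma_{ij}$.

**Step II.** Define $\widehat D$ as $D$, with $\widehat\Sigma$ in place of $\Sigma$. Apply the COD algorithm of Bunea et al. (2020) with a threshold $\vartheta$. In each round, choose distinct unassigned codes $i,j$ minimizing $\widehat D(i,j)$.

- If $\widehat D(i,j)>\vartheta$, the next cluster is $\{i\}$.
- Otherwise, it consists of all unassigned $l$ with $\min\{\widehat D(i,l),\widehat D(j,l)\}\le\vartheta$.

A last remaining code forms its own cluster. Call the result $\widehat G$, with labels $\hat g_i$ and assignment matrix $\widehat A$.

**Step III.** Let $\widehat Q_{kl}$ be the average of $\widehat\Sigma_{ij}$ over $i\in\widehat G_k$ and $j\in\widehat G_l$ with $i\ne j$. If $\widehat G_k=\{i\}$, set $\widehat Q_{kk}=\widehat\Sigma_{ii}$. Put $\widehat\Gamma_{ii}=\widehat\Sigma_{ii}-\widehat Q_{\hat g_i\hat g_i}$. The columns of $\widehat\Theta$ are the CLIME solutions
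$$\widehat\Theta_k\in\arg\min\{\|\beta\|_1:\|\widehat Q\beta-e_k\|_\infty\le\lambda\}.\tag{3.1}$$
Finally, $\Omega$ is estimated through the Woodbury formula,
$$\widehat\Omega=\widehat\Gamma^{-1}-\widehat\Gamma^{-1}\widehat A\,(\widehat\Theta+\widehat A^{\top}\widehat\Gamma^{-1}\widehat A)^{-1}\widehat A^{\top}\widehat\Gamma^{-1}.\tag{3.2}$$
The display in LJC omits the outer factors $\widehat A$ and $\widehat A^\top$, without which the dimensions do not match. Appendix A rewrites (3.2) in a form that is also defined for singleton clusters, and we use that form in general.

## 4 Theoretical Properties

We compare $\widehat{\mathrm{PMI}}$ with $\mathrm{PMI}$, then $\mathrm{PMI}$ with the Gram matrix $S=VV^\top/p$, and finally $S$ with $\Sigma$. Fix any $\tau>0$. All statements are for sufficiently large $d$. Implied constants depend only on $q$, $\tau$ and the constants in the hypotheses.

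**Assumption 4.1.** For constants $\rho$ and $M$, the eigenvalues of $\Theta$ lie in $[1/\rho,\rho]$ and $\|\Theta\|_1\le M$. Each column of $\Theta$ has at most $s$ nonzero entries.

**Assumption 4.2.** We have $\max_i\Gamma_{ii}\le c_0$ for a constant $c_0$, and $\delta=o(\epsilon)$.

**Assumption 4.3.** We have $\log d=o(p)$, $\;p\max_k|G_k|=O(d)$ and $p^3d^2=O(T)$.

**Remark 4.1.** The assumptions of LJC imply these. In place of Assumption 4.3 they require $\log d=o(\sqrt p)$, $\;s\log d=o(p)$, $\;p\log^2d\,\max_k|G_k|=O(d^{1-\gamma})$ for some $\gamma\in(0,1/2)$, and $p^5d^4\log^4d=O(T)$.

### 4.1 Statistical Rate of the PMI Estimator

The results of this subsection are proved in Appendix B. The first two hold for a fixed embedding matrix.

**Proposition 4.1.** Suppose Assumption 4.3 holds. Fix $V$ such that $\pi^{(u)}_{ij}\ge\kappa_0/d^2$ for all $i,j$ and $1\le u\le q$, where $\kappa_0>0$ is a constant. With probability at least $1-3T^{-\tau}$,
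$$\|\widehat{\mathrm{PMI}}-\mathrm{PMI}\|_{\max}=O(\zeta),\qquad\text{where}\quad \zeta=\frac{dp\log T}{\sqrt{T\log d}}=O(\delta).$$

**Proposition 4.2.** Suppose $\log d\le p$. Fix $V$ such that, for a constant $\kappa$,
$$\max_i|V_i|^2\le\kappa p,\qquad \|V\|_2^2\le\kappa d.\tag{4.1}$$
Then $\|\mathrm{PMI}-S\|_{\max}=O(p^{-1/2})$. Moreover, $\pi^{(u)}_{ij}\ge\kappa_0/d^2$ for all $i,j$ and $1\le u\le q$, with $\kappa_0>0$ depending only on $\kappa$.

**Proposition 4.3.** Under Assumptions 4.1–4.3, there is a constant $\kappa$ such that, with probability at least $1-3d^{-\tau}$, condition (4.1) holds and
$$\|S-\Sigma\|_{\max}\le\sqrt{8(\tau+2)}\,\|\Sigma\|_{\max}\,\delta=O(\delta).$$

Truncation at $\eta\le\Sigma_{ij}$ cannot increase the distance to $\Sigma_{ij}$. The three propositions and the triangle inequality therefore give the following.

**Corollary 4.4.** Under Assumptions 4.1–4.3, there is a constant $C_1$ such that the event
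$$\mathcal E=\{\|\widehat\Sigma-\Sigma\|_{\max}\le C_1\delta\}$$
has probability at least $1-6d^{-\tau}$.

### 4.2 Cluster Recovery and Precision Matrix Estimation

The next two theorems are proved in Appendix C.

**Theorem 4.5.** Suppose Assumptions 4.1–4.3 hold and $2C_1\delta\le\vartheta\le\epsilon/2$. On $\mathcal E$, we have $\widehat G=G$ and, after matching labels, $\|\widehat Q-Q\|_{\max}\le C_1\delta$.

**Theorem 4.6 (Main theorem).** In the setting of Theorem 4.5, let $\lambda\ge MC_1\delta$. The following hold on $\mathcal E$, and hence with probability at least $1-6d^{-\tau}$.

(a) We have
$$\|\widehat\Theta-\Theta\|_{\max}\le\lambda\|\Theta\|_1+O\Big(\sqrt{\tfrac{\log d}{p}}\Big),\qquad
\|\widehat\Theta-\Theta\|_1\le2s\lambda\|\Theta\|_1+O\Big(s\sqrt{\tfrac{\log d}{p}}\Big).$$

(b) If every nonzero entry of $\Theta$ exceeds $4M\lambda$ in absolute value, then
$$\{(k,l):|\widehat\Theta_{kl}|>2M\lambda\}=\operatorname{supp}(\Theta).$$

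(c) Let $\lambda=O(\delta)$, and let (2.4) hold with $B$ sparse in either of two senses:

- (i) each row of $B$ has $O(1)$ nonzero entries; or
- (ii) $\|B\|_1=O(1)$ and $s\delta=o(1)$.

Then $\widehat\Omega$ is well defined and
$$\|\widehat\Omega-\Omega\|_1=O\Big(s\sqrt{\tfrac{\log d}{p}}\Big).$$

**Remark 4.2 (Comparison with the printed statement).** The main theorem of LJC is not true word for word. Our statement differs from it as follows.

1. *Tuning.* LJC print no lower bounds on $\vartheta$ and $\lambda$, but their proofs need both to dominate the entrywise error. Their choice $\lambda=C\log d/p$ appears to have lost a square root, since their simulations take $\lambda$ proportional to $\delta$. With the printed choice, both $\ell_1$ bounds fail (Example D.1(a)).
2. *The factor 2.* LJC print $s\lambda\|\Theta\|_1+O(s\delta)$ in (a). This is equivalent to our bound when $\lambda=O(\delta)$. It is false for $\delta\ll\lambda\ll1$ (Example D.1(b)).
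3. *Support.* LJC assert $\operatorname{supp}(\widehat\Theta)=\operatorname{supp}(\Theta)$ without proof. Both thresholding and a minimum signal condition are needed (Example D.1(b) and (c)).
4. *Sparsity of $B$.* LJC assume that $B$ is sparse but do not quantify this. Part (c) proves their rate under two precise readings, and we claim it only under those. With no condition on $B$, no estimator attains the rate under Assumptions 4.1–4.3 (Example D.2).

## References

Arora, S., Li, Y., Liang, Y., Ma, T. and Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. *Trans. Assoc. Comput. Linguist.* **4** 385–399.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* **48** 111–137.

Cai, T., Huang, F., Nakada, R., Zhang, L. and Zhou, D. (2024). Contrastive learning on multimodal analysis of electronic health records. arXiv:2403.14926.

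Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106** 594–607.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

Lu, J., Jin, Y. and Cai, T. (2023). Knowledge graph embedding with electronic health records data via latent graphical block model. arXiv:2305.19997.

Mitzenmacher, M. and Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.

Mu, J., Bhat, S. and Viswanath, P. (2017). All-but-the-top: simple and effective postprocessing for word representations. arXiv:1702.01417.

Qiu, J., Wang, C., Liao, B., Peng, R. and Tang, J. (2020). A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. arXiv:2008.02464.

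Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Xu, Z., Gan, Z., Zhou, D., Shen, S., Lu, J. and Cai, T. (2023). Inference of dependency knowledge graph for electronic health records. arXiv:2312.15611.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.

# Appendix

## A Proofs on the Model Properties

This section is needed only for $\widehat\Omega$. Define a diagonal $K\times K$ matrix $H$ and a $d\times K$ matrix $W$ with the same support as $A$. If $|G_k|\ge2$, set
$$H_{kk}=\Big(\sum_{i\in G_k}\Gamma_{ii}^{-1}\Big)^{-1},\qquad W_{ik}=H_{kk}/\Gamma_{ii}\quad(i\in G_k).$$
If $G_k=\{i\}$, set $H_{kk}=0$ and $W_{ik}=1$. Let $\Gamma^+$ be obtained by inverting the nonzero entries of $\Gamma$.

**Lemma A.1.** We have
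$$\Omega=(I-WA^\top)\Gamma^++W(I+\Theta H)^{-1}\Theta W^\top.\tag{A.1}$$
If (2.4) holds, then $\Gamma_{ii}\ge\sigma^2/2$ outside singleton clusters.

*Proof.* By construction $A^\top W=I$ and $\Gamma W=AH$, so $\Sigma W=A(Q+H)$. Since $(I+\Theta H)^{-1}\Theta=(Q+H)^{-1}$, multiplying the second term of (A.1) by $\Sigma$ gives $AW^\top$. Multiplying the first gives $\Gamma(I-WA^\top)\Gamma^+$. This equals $I-AW^\top$ on each cluster, both sides being zero on singletons. The sum is $I$, which proves (A.1).

For distinct $i,j$ in one cluster, $\Sigma(e_i-e_j)=\Gamma_{ii}e_i-\Gamma_{jj}e_j$. Multiplying by $\Omega$ and reading coordinates $i$ and $j$ gives
$$1=\sigma^{-2}\Gamma_{ii}-\Omega_{ij}\Gamma_{jj}=\sigma^{-2}\Gamma_{jj}-\Omega_{ij}\Gamma_{ii}.$$
Positive definiteness gives $|\Omega_{ij}|<\sigma^{-2}$. Hence $\Gamma_{ii}=\Gamma_{jj}=(\sigma^{-2}-\Omega_{ij})^{-1}\ge\sigma^2/2$. ∎

We define $\widehat\Omega$ by substituting $\widehat A,\widehat\Gamma,\widehat\Theta$ into (A.1). Without singletons this is exactly (3.2), because
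$$(\widehat\Theta+\widehat H^{-1})^{-1}=\widehat H-\widehat H(I+\widehat\Theta\widehat H)^{-1}\widehat\Theta\widehat H.$$

## B Proofs on the Statistical Rate of PMI

We use four textbook facts. In the first two, $0<x<1$.

- **(T1)** $\mathbb P(|\chi_p^2/p-1|>x)\le2e^{-px^2/8}$ (Wainwright, 2019, Chapter 2).
- **(T2)** A binomial variable $X$ with mean $m$ satisfies $\mathbb P(|X-m|>xm)\le2e^{-mx^2/3}$ (Mitzenmacher and Upfal, 2005, Chapter 4).
- **(T3)** There is a set of at most $5^p$ unit vectors $v\in\mathbb R^p$ such that $\|V\|_2\le2\max_v|Vv|$ for every matrix $V$ with $p$ columns (Vershynin, 2018, Chapter 4).
- **(T4)** Relative entropy, written $\mathrm{KL}$, is convex, obeys the chain rule, and does not increase under a common Markov kernel. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Cover and Thomas, 2006).

### B.1 Proof of Proposition 4.1

The function $(\log T)/\sqrt T$ is eventually decreasing, and $\log(p^3d^2)=O(\log d)$. So Assumption 4.3 gives $\zeta=O(\delta)=o(1)$. Set
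$$\ell=\Big\lceil(2\tau+4)\frac{p^2\log T}{\log d}\Big\rceil,\qquad L=\ell+q,\qquad n=\lfloor T/L\rfloor-2.$$
Then
$$\alpha^\ell\le T^{-2\tau-4},\qquad Ld^2(\log T)/T=O(\zeta^2).\tag{B.1}$$

Fix an offset $a\in[L]$. For $k\in[n]$, let $t_k=a+kL$ and $U_k=(w_{t_k},\dots,w_{t_k+q})$. Let $\Pi$ be the stationary law of such a window.

Condition on the whole process up to time $t_k-\ell$, which includes all earlier windows. With $y=z_{t_k-\ell}$, the conditional law of $z_{t_k}$ is $N(\alpha^{\ell/2}y,(1-\alpha^\ell)I_p/p)$. Its relative entropy with respect to $N(0,I_p/p)$ is
$$\frac p2\Big\{\alpha^\ell(|y|^2-1)-\log(1-\alpha^\ell)\Big\}.$$
By (2.1), $\mathbb E|z_t|^2=1$ for every $t$, so this quantity has mean at most $p\alpha^\ell$. The window $U_k$ is generated from $z_{t_k}$ by the same kernel as in the stationary process. Hence (T4) and $n,p\le T$ give
$$\mathrm{KL}\big(\mathrm{law}(U_1,\dots,U_n)\,\|\,\Pi^{\otimes n}\big)\le np\alpha^\ell\le T^{-2\tau-2}.$$
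The two laws are therefore within $T^{-\tau-1}$ in total variation.

Under $\Pi^{\otimes n}$, the number of $k$ with $(w_{t_k},w_{t_k+u})=(i,j)$ is binomial. By (B.1), its mean $n\pi^{(u)}_{ij}$ is at least a positive constant times $\zeta^{-2}\log T$. By (T2), for a large constant $C$, its relative error exceeds $C\zeta$ with probability at most $2T^{-\tau-2}$.

Take a union bound over the $qd^2\le T$ triples $(i,j,u)$, return to the true law, and take a union bound over the $L\le T$ offsets. The total failure probability is at most $3T^{-\tau}$.

The times $a+kL$ are distinct and cover all but at most $3L$ elements of $[T-u]$. Outside the failure event, (B.1) thus gives
$$\#\{t\le T-u:w_t=i,\ w_{t+u}=j\}=(1+O(\zeta))\,nL\,\pi^{(u)}_{ij}+O(L)=(1+O(\zeta))(T-u)\pi^{(u)}_{ij}.$$
Summing over $u$ and both orders shows that every $\mathcal C_{ij}$ is $1+O(\zeta)$ times its stationary mean. The same then holds for the row sums and the total. Taking logarithms in (2.2) completes the proof. ∎

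### B.2 Proof of Proposition 4.2

Let $z\sim N(0,I_p/p)$ and $c=z/|z|$. Define
$$X_i=e^{\langle V_i,c\rangle},\qquad Y_i=e^{\langle V_i,z\rangle},\qquad b_i=\mathbb EY_i=e^{S_{ii}/2},$$
and set $Z=\sum_iX_i$, $\;\mu=\sum_ib_i$ and $R=\mu/Z$. The probability of code $i$ given $c$ is then $RX_i/\mu$. By (4.1), $|S_{ij}|\le\kappa$, so $b_i\asymp1$ and $\mu\asymp d$. We show that $X_i$ is close to $Y_i$ and $R$ is close to $1$, both in $L^2$.

*The numerator.* Put $\xi=\langle V_i,c\rangle$. It is symmetric and independent of $|z|$, and $\mathbb E|z|^{2k}\ge1$ by Jensen's inequality. So its odd moments vanish, and its even moments are at most those of $|z|\xi\sim N(0,S_{ii})$. Consequently $\xi$, $X_i$ and $Y_i$ have bounded $L^8$ norms. We also have
$$|X_i-Y_i|\le\big||z|^2-1\big|\,|\xi|\,(X_i+Y_i),\qquad \mathbb E(|z|^2-1)^4=12(p+4)/p^3.$$
Hölder's inequality with exponents $4,8,8$ gives
$$\|X_i-Y_i\|_{L^2}=O(p^{-1/2}).\tag{B.2}$$

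*The partition function.* For every unit vector $c$, Jensen's inequality gives
$$Z\ge d\exp(\mathbf 1^\top Vc/d)\ge d\exp(-\|V\|_2/\sqrt d)\ge de^{-\sqrt\kappa}.$$
Next, $e^x-1\le x+e^\kappa x^2$ for $|x|\le\kappa$, and $\|S\|_2\le\kappa d/p$. Therefore
$$\operatorname{Var}\Big(\sum_iY_i\Big)=\sum_{i,j}b_ib_j(e^{S_{ij}}-1)\le b^\top Sb+e^{2\kappa}\operatorname{tr}(S^2)\le\|S\|_2\big(|b|^2+e^{2\kappa}\operatorname{tr}S\big)=O(d^2/p).$$
Together with (B.2), this yields $\|Z-\mu\|_{L^2}=O(d/\sqrt p)$. The lower bound on $Z$ now gives
$$0<R\le O(1)\ \text{ everywhere},\qquad \|R-1\|_{L^2}=O(p^{-1/2}).\tag{B.3}$$

*The probabilities.* Let $(z,z')$ be a stationary pair at lag $u$, and mark functions of $z'$ with a prime. Then $\mu^2\pi^{(u)}_{ij}=\mathbb E[RR'X_iX_j']$, and
$$RR'X_iX_j'-Y_iY_j'=(R-1)R'X_iX_j'+(R'-1)X_iX_j'+(X_i-Y_i)X_j'+(X_j'-Y_j')Y_i.$$
In each term, the factor in parentheses is $O(p^{-1/2})$ in $L^2$ by (B.2) or (B.3), and the remaining product is bounded in $L^2$. By Cauchy–Schwarz,
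$$\mu^2\pi^{(u)}_{ij}=\mathbb E[Y_iY_j']+O(p^{-1/2})=b_ib_j\exp(\alpha^{u/2}S_{ij})+O(p^{-1/2}).$$
The main term is at least $e^{-\kappa}$, which proves the lower bound on $\pi^{(u)}_{ij}$.

In the same way, $\mu\pi_i=\mathbb E[RX_i]=b_i+O(p^{-1/2})$. Since $1-\alpha^{u/2}\le q/p$, we obtain
$$\frac{\pi^{(u)}_{ij}}{\pi_i\pi_j}=\exp\big(S_{ij}+O(p^{-1/2})\big).$$
Finally, $\exp(\mathrm{PMI}_{ij})$ is a weighted average of these ratios over $u\le q$. ∎

### B.3 Proof of Proposition 4.3

This is a standard Gaussian computation. For each of the $d^2$ nonzero vectors $v=e_i\pm e_j$ with $i\le j$, the variable $v^\top Sv$ is distributed as $v^\top\Sigma v\cdot\chi_p^2/p$. Apply (T1) with $x=\sqrt{8(\tau+2)}\,\delta$. With probability at least $1-2d^{-\tau}$, all these forms have relative error at most $x$.

Polarization then gives $|S_{ij}-\Sigma_{ij}|\le x(\Sigma_{ii}+\Sigma_{jj})/2$. As $\|\Sigma\|_{\max}\le\rho+c_0$, this proves the entrywise bound and the first half of (4.1).

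For the second half, let $\nu=\|\Sigma\|_2\le\rho\max_k|G_k|+c_0$. For a unit vector $v\in\mathbb R^p$ we have $Vv\sim N(0,\Sigma)$, so
$$\mathbb E\exp\Big(\frac{|Vv|^2}{4\nu}\Big)=\det\Big(I-\frac{\Sigma}{2\nu}\Big)^{-1/2}\le\exp\Big(\frac{\operatorname{tr}\Sigma}{2\nu}\Big).$$
By Markov's inequality, $|Vv|^2>2\operatorname{tr}\Sigma+12p\nu$ has probability at most $e^{-3p}$. By (T3) and Assumption 4.3,
$$\|V\|_2^2\le8\operatorname{tr}\Sigma+48p\nu=O(d),$$
except with probability $5^pe^{-3p}\le e^{-p}\le d^{-\tau}$. ∎

## C Cluster and Precision Matrix Analysis

Throughout this section we work on $\mathcal E$ and write $\delta_1=C_1\delta$.

### C.1 Proof of Theorem 4.5

We have $|\widehat D-D|\le2\delta_1$. The distance $D$ vanishes within clusters and is at least $\epsilon$ between them. Since $2\delta_1\le\vartheta<\epsilon-2\delta_1$, it follows that $\widehat D(i,j)\le\vartheta$ exactly when $g_i=g_j$.

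Suppose the unassigned codes form a union of true clusters, as they do initially. If the closest pair has distance above $\vartheta$, all remaining clusters are singletons. Otherwise the pair lies in one cluster, and the algorithm selects exactly that cluster. Each round thus removes one true cluster, so $\widehat G=G$.

By (2.3), $\widehat Q_{kl}$ is then an average of entries $\widehat\Sigma_{ij}$ for which $\Sigma_{ij}=Q_{kl}$. Hence $\|\widehat Q-Q\|_{\max}\le\delta_1$. ∎

### C.2 Proof of Theorem 4.6(a) and (b)

The column $\Theta_k$ is feasible in (3.1), because $\|(\widehat Q-Q)\Theta_k\|_\infty\le M\delta_1\le\lambda$. Hence $\|\widehat\Theta_k\|_1\le\|\Theta_k\|_1\le M$, and so
$$\|Q\widehat\Theta_k-e_k\|_\infty\le\lambda+M\delta_1.\tag{C.1}$$
The error is $h=\widehat\Theta_k-\Theta_k=\Theta(Q\widehat\Theta_k-e_k)$. Since $\Theta$ is symmetric,
$$\|h\|_\infty\le\|\Theta\|_1(\lambda+M\delta_1)\le2M\lambda.$$
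This proves the first bound of (a), and also (b).

For any $J\subseteq[K]$, the inequality $\|\widehat\Theta_k\|_1\le\|\Theta_k\|_1$ implies $\|(\widehat\Theta_k)_{J^c}\|_1\le\|h_J\|_1+\|(\Theta_k)_{J^c}\|_1$. Therefore
$$\|h\|_1\le2|J|\,\|h\|_\infty+2\|(\Theta_k)_{J^c}\|_1.\tag{C.2}$$
Taking $J=\operatorname{supp}(\Theta_k)$ proves the second bound of (a). ∎

### C.3 Proof of Theorem 4.6(c)

Since $|B_{ij}|\le1$, both (i) and (ii) imply $\|\Omega\|_1=O(1)$. Put $\Psi=(I+\Theta H)^{-1}$ and $F=\Psi\Theta=(Q+H)^{-1}$.

*Every factor in (A.1) is bounded.* The matrices $W$, $W^\top$ and $A^\top$ have $\ell_1$ norm at most one, and $\|\Gamma^+\|_1\le2/\sigma^2$ by Lemma A.1. Moreover, (A.1) gives $F=A^\top\Omega A$, and $\|AH\|_1=\max_k|G_k|H_{kk}\le c_0$. Hence
$$\|\Psi\|_1=\|I-FH\|_1\le1+c_0\|\Omega\|_1=O(1).$$

*Every factor is estimated well.* We have $|\widehat\Gamma_{ii}-\Gamma_{ii}|\le2\delta_1$, and both quantities vanish on singletons. By Lemma A.1, each entry of $\widehat\Gamma^+$, $\widehat H$ and $\widehat W$ is therefore $1+O(\delta)$ times its target.

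Put $x=\delta+\|\widehat\Theta-\Theta\|_1$, which is $O(s\delta)$ by (a). Then $\|\widehat\Theta\widehat H-\Theta H\|_1=O(x)$. If $x=o(1)$, a Neumann series shows that $I+\widehat\Theta\widehat H$ is invertible, with inverse within $O(x)$ of $\Psi$ in $\ell_1$ norm. Replacing the factors of (A.1) one at a time gives
$$\|\widehat\Omega-\Omega\|_1=O(x)=O(s\delta).$$
This settles case (ii).

*Case (i).* It remains to check that $x=o(1)$, however large $s$ is. We use the familiar decay of inverses of sparse matrices (cf. Demko et al., 1984), which we prove directly.

For $i\in G_k$ and $j\in G_l$ with $k\ne l$, (A.1) gives $\Omega_{ij}=W_{ik}F_{kl}W_{jl}$ with positive weights. So the support of $F$ defines a graph of bounded degree. Multiplication by $\Psi=I-FH$ extends the support of a vector by at most one step in this graph.

Fix $k$, and let $J_r$ be the ball of radius $r$ about $k$. Let $v_r$ be $\Theta_k$ with its coordinates in $J_r$ set to zero. The vector $\Psi v_r=Fe_k-\Psi(\Theta_k-v_r)$ is supported in $J_{r+1}$, where it agrees with $\Psi(v_r-v_{r+2})$. Thus
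$$\|v_r\|_1\le\|\Psi^{-1}\|_1\|\Psi\|_1\big(\|v_r\|_1-\|v_{r+2}\|_1\big).$$
Since $\|\Psi^{-1}\|_1\le1+Mc_0$, it follows that $\|v_{2r}\|_1\le M\omega^r$ for a constant $\omega<1$.

Apply (C.2) with $J=J_{2r}$. For fixed $r$, the size of this ball is bounded uniformly in $k$ and $d$, so $\limsup_{d\to\infty}x\le2M\omega^r$. As $r$ is arbitrary, $x=o(1)$. ∎

## D Counterexamples to the Printed Statement

In both examples, take $p=\lceil\sqrt d\rceil$, $T=d^7$ and $\eta=-\rho$.

**Example D.1.** Let $4$ divide $d$, let all clusters be singletons, and set
$$\Theta=\Omega=I_{d/4}\otimes\begin{pmatrix}10&1&1&0\\1&10&0&6\\1&0&10&5\\0&6&5&10\end{pmatrix}.$$
The eigenvalues lie in $(2,18)$, and $s=3$, $M=\|\Theta\|_1=21$. On $\mathcal E$ we have $\widehat\Omega=\widehat\Theta$.

If $D(i,j)=0$ for some $i\ne j$, then $e_i-e_j$ is a combination of columns $i$ and $j$ of $\Theta$. But these columns stay linearly independent after rows $i,j$ are deleted. Across blocks they are nonzero with disjoint supports, and within a block the relevant determinant is $6$, $5$ or $-1$. So $\epsilon$ is a positive constant, and the assumptions of LJC hold.

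**(a) The choice $\lambda=C\log d/p$ fails.** Let $\lambda=o(\delta)$. By Propositions 4.1–4.3, $\|\widehat Q-S\|_{\max}=o(\delta)$ with probability tending to one. Suppose $\Theta_1+h$ is feasible in (3.1) and $\|h\|_1=O(\delta)$. Then
$$\|S\Theta_1-e_1+Qh\|_\infty=o(\delta),\qquad\|Qh\|_1=O(\delta).$$
So only $O(1)$ coordinates of $S\Theta_1$ can exceed $\delta/2$.

However, given $V_1,\dots,V_4$, its coordinates $5,9,13,\dots$ are i.i.d. centered Gaussians. Their variance is distributed as $Q_{11}\Theta_{11}\chi^2_p/p^2$, and so is at least $1/(2p)$ with probability tending to one. Each then exceeds $\delta/2$ with probability at least $d^{-1/4+o(1)}$, so the number of exceedances diverges in probability. Both printed $\ell_1$ bounds therefore fail with probability tending to one.

**(b) Unthresholded support recovery and the coefficient 1 fail.** Work on $\mathcal E$, with $M\delta_1\le\lambda=o(1)$. Put $\lambda'=\lambda-M\delta_1$, and define
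$$a=(1,1,1,1,0,\dots,0)^\top,\qquad y=(1,1,1,-1,0,\dots,0)^\top,\qquad \beta=\Theta(e_1-\lambda'a).$$
Then $\|\beta\|_1=y^\top\beta=12-24\lambda'\le M$, so $\beta$ is feasible for column 1. Hence $y^\top\widehat\Theta_1\le\|\widehat\Theta_1\|_1\le y^\top\beta$. In terms of $v=Q(\widehat\Theta_1-\beta)$, this reads
$$12v_1+5v_2+6v_3+v_4\le0.$$
By (C.1), each of $v_1,\dots,v_4$ is at least $-2M\delta_1$, so all four are $O(\delta)$. The first four coordinates of $\widehat\Theta_1-\Theta_1$ are therefore
$$-\lambda\,(12,17,16,21)+O(\delta).$$
Once $\lambda/\delta$ exceeds a large constant, $\widehat\Theta_{41}\ne0=\Theta_{41}$, although every nonzero entry of $\Theta$ is at least one. Also $\|\widehat\Theta-\Theta\|_1\ge66\lambda-O(\delta)$, while $s\lambda\|\Theta\|_1=63\lambda$.

**(c) A minimum signal is needed.** Change $\Theta_{15}=\Theta_{51}$ from $0$ to a small $t>0$. The assumptions still hold with $s=4$. For fixed $d$, the law of $V$, and hence that of the data, converges in total variation to the original law as $t\to0$. So no estimator recovers both supports with probability at least $2/3$ when $t$ is small enough.

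**Example D.2 (A condition on $B$ is needed).** Let $J$ be the adjacency matrix of the complete $9$-ary tree of depth $n$, with root $1$. Its parent-to-child part has spectral norm $3$, so $\|J\|_2\le6$. Give each vertex a cluster of two codes with $\Gamma_{ii}=2$, and call the assignment matrix $A_*$. Add one singleton cluster, indexed by $0$. With $t=1/(4\sqrt p)$, consider the two models
$$\Theta^\pm=\begin{pmatrix}1&\pm te_1^\top\\ \pm te_1&7I-J\end{pmatrix}.$$

Let $P=(8I-J)^{-1}=\sum_{r\ge0}J^r/8^{r+1}$. Integrating out the Gaussian cluster variables on the tree, by a Schur complement, gives
$$\Omega^\pm=\begin{pmatrix}1-t^2P_{11}&\pm\frac t2e_1^\top PA_*^\top\\[2pt] \pm\frac t2A_*Pe_1&\frac12I-\frac14A_*PA_*^\top\end{pmatrix}.$$
Here $s=11$ and $\log d\asymp n$, so
$$\|\Omega^+-\Omega^-\|_1\ge2t\|Pe_1\|_1\ge\frac t4\Big(\frac98\Big)^n\gg s\delta.$$

The diagonal of $\Omega^\pm$ lies in $[3/8,1]$, is constant on clusters, and does not depend on the sign. Multiplying each $V_i$ by $\Omega_{ii}^{1/2}$ thus enforces (2.4) with $\sigma=1$. It preserves the block structure, the separation above, and Assumption 4.1 with new constants.

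The cluster gap is also bounded below. For codes in two tree clusters $k\ne l$, choosing their partners in the definition of $D$ gives a distance of at least $\frac12(e_k-e_l)^\top Q(e_k-e_l)\ge1/\rho$. For the singleton and a code in $G_k$, it gives $|Q_{kk}-Q_{0k}|\ge1/\rho-O(t)$. So Assumptions 4.1–4.3 hold.

Finally, let $g=[(7I-J)^{-1}]_{11}\le1$. The relative entropy between $N(0,(\Theta^+)^{-1})$ and $N(0,(\Theta^-)^{-1})$ is $2t^2g/(1-t^2g)\le4t^2$. In both models, the data arise from $p$ independent draws of this vector through the same kernel. By (T4), their laws are within $\sqrt{2pt^2}<1/2$ in total variation. An estimator with $\ell_1$ error $O(s\delta)$ under both models, with probability tending to one, would distinguish them with vanishing error probability. This is impossible.
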